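# The Cost of Computing Maximum and Average Distance Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Dong compute their maximum and average distance correlations, for $n$ observations in dimensions $p$ and $q$, in $O(pq\,n\log n)$ time. We ask how far this can be improved. For all polynomial growth rates of $p$ and $q$, we prove that computing the average is equivalent to counting four-cycles in a sparse graph. The same holds for the average of Kendall's tau. When $p,q\le\sqrt n$, a polynomial speed-up would therefore disprove a conjecture of Yuster and Zwick. For the maximum, it would disprove that conjecture or show that the matrix multiplication exponent exceeds 2. These lower bounds concern $O(\log n)$ correct digits, and they do not extend to the accuracy needed for testing. On every data set, the p-values of both chi-square tests can be approximated polynomially faster, the one for the maximum at essentially the cost of a matrix product.

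**Keywords:** unbiased distance correlation, four-cycle counting, fine-grained complexity

## 1 Introduction

Let $\mathbf X$ and $\mathbf Y$ be data matrices with $n$ paired rows, and with columns $x^1,\dots,x^p$ and $y^1,\dots,y^q$. To test whether the underlying random vectors are independent, Shen and Dong [1] aggregate the unbiased distance correlations [2, 3] of the columns:

$$\mathtt{MDcor}_n=\max_{s,t}\mathtt{Dcor}_n(x^s,y^t),\qquad \mathtt{ADcor}_n=\frac1{pq}\sum_{s,t}\mathtt{Dcor}_n(x^s,y^t).$$

One pair of columns takes $O(n\log n)$ time [4, 5], which gives their bound $O(pq\,n\log n)$. They regard this cost as the price of higher power in high dimensions.

The input has only $n(p+q)$ entries, and for some other coefficients work can be shared between pairs. The average Pearson or Spearman correlation takes nearly linear time, and the maximum takes one matrix product. A column of distinct values, however, has a distance matrix of full rank, so these shortcuts do not carry over.

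In this paper we identify the obstacle. We first give reductions in both directions between the average distance correlation and four-cycle counting. We then construct data sets on which the maximum distance correlation reveals whether a given graph has a four-cycle. To our knowledge, these give the first conditional lower bounds of order $npq$ for either statistic. Finally, we give unconditional algorithms that approximate the p-values of [1] in polynomially less time than $npq$. Proofs are collected in the appendix.

## 2 Background

This section fixes notation and reviews the algorithms and lower bounds closest to ours. The metric is Euclidean, $n\ge4$, and $p,q\le n^{O(1)}$. We make no distributional assumption.

### Distance Correlation

For $x\in\mathbb R^n$ let $D^x_{ij}=|x_i-x_j|$, and let a dot denote summation over an index. The U-centered matrix $C^x$ has zero diagonal and

$$C^x_{ij}=D^x_{ij}-\frac{D^x_{i\cdot}+D^x_{j\cdot}}{n-2}+\frac{D^x_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\ne j.$$

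U-centering is the orthogonal projection of symmetric zero-diagonal matrices onto those with zero row sums. It annihilates the *additive* matrices, whose off-diagonal entries have the form $u_i+u_j$. With $S(x,y)=\sum_{i,j}D^x_{ij}D^y_{ij}$, it follows that

$$\Gamma(x,y):=\sum_{i,j}C^x_{ij}C^y_{ij}=\sum_{i,j}C^x_{ij}D^y_{ij}=S(x,y)-\frac{2}{n-2}\sum_iD^x_{i\cdot}D^y_{i\cdot}+\frac{D^x_{\cdot\cdot}D^y_{\cdot\cdot}}{(n-1)(n-2)}.\tag{1}$$

This identity holds for any two symmetric zero-diagonal matrices in place of $D^x$ and $D^y$. Put $\nu(x)=\Gamma(x,x)^{1/2}$. Then $\mathtt{Dcor}_n(x,y)=\Gamma(x,y)/\{\nu(x)\nu(y)\}$, taken to be $0$ when the denominator vanishes.

### Hypothesis Test

Write $Z_{st}=n\,\mathtt{Dcor}_n(x^s,y^t)$, and let $F_m$ be the $\chi^2_m$ distribution function. The p-values proposed in [1] are

$$\mathrm{pval}_M=1-F_1\Big(1+\max_{s,t}Z_{st}\Big)^{pq},\qquad \mathrm{pval}_A=1-F_{pq}\Big(pq+\sum_{s,t}Z_{st}\Big).$$

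We treat them only as functions of the data, so nothing below depends on their statistical validity.

### Known Algorithms

Let $\omega$ be the matrix multiplication exponent. Our numerical values use $\omega<2.372$ [6], although a recent preprint gives $\omega\le9/4$ [7]. With $d=\min\{n,p,q\}$, multiplying a $p\times n$ matrix by an $n\times q$ matrix takes time $npq\,d^{\omega-3}n^{o(1)}$.

After the columns are rescaled, the average is determined by the two matrices of $\ell_1$ distances between rows. This gives $O((p+q)n^2)$ time, which fast matrix multiplication improves in high dimensions [8, 9]. It does not help when $p,q\le\sqrt n$, because the two matrices already have $n^2\ge npq$ entries.

We borrow two algorithmic ideas. One is the expansion of $|z-z'|$ into few equality tests [10]. The other is the second-moment sketch [11], which was applied to independence in [12] and is the discrete form of Brownian covariance [13].

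### Counting Four-Cycles

A four-cycle in a graph with $N$ vertices can be found in $O(N^2)$ time. The following conjecture is due to Yuster and Zwick [14] and is Conjecture 1 of [15]. We read it for randomized algorithms and adjacency lists.

**Conjecture 1.** *For no $\varepsilon>0$ can four-cycles be detected in $O(N^{2-\varepsilon})$ time.*

The closest earlier result is that of Dudek and Gawrychowski [15], who showed that counting certain patterns of length four in one permutation is equivalent to counting four-cycles. Like them, we use dyadic decompositions and inclusion–exclusion. We also use color coding [16]. In our problem each single pair of columns is easy, and the hardness comes entirely from having many pairs.

### Difference from Closest Pair Bounds

For binary data the maximum resembles a closest pair problem, which has a conditional lower bound of order $pq$ [17]. That bound has no factor $n$. It also rests on the strong exponential time hypothesis, which is reported to have been refuted in 2026, along with the 3SUM, APSP and hyperclique hypotheses [18–20].

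We use none of these hypotheses, and we know of no refutation of Conjecture 1. Theorems 1 and 2 are reductions, so they hold whatever its fate.

## 3 Main Results

### 3.1 Running Time Exponents

We use a randomized word RAM with $O(\log n)$-bit words, and charge every algorithm for reading its input. Algorithms succeed with probability at least $2/3$, which repetition raises to $1-n^{-c}$ for any fixed $c$.

**Definition 1.** For $a,b>0$, let $e_A(a,b)$ be the infimum of the numbers $e$ with the following property. For every fixed $c$, $\mathtt{ADcor}_n$ can be computed within $n^{-c}$ in $O(n^e)$ time, whenever $p\le n^a$, $q\le n^b$ and the data are integers in $[-n^c,n^c]$.

Define $e_M(a,b)$ in the same way for $\mathtt{MDcor}_n$, and $e_K(a,b)$ for the average Kendall's tau

$$\frac1{pq\,n(n-1)}\sum_{s,t}\sum_{i,j}\operatorname{sgn}(x^s_i-x^s_j)\operatorname{sgn}(y^t_i-y^t_j).$$

Computing pair by pair shows that each of these exponents is at most $1+a+b$.

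**Definition 2.** A *layered graph* has disjoint vertex sets $I,U,J,V$ with $|I|=|J|=n$. Each $v\in I\cup J$ has a set $P_v\subseteq U$ of at most $p$ neighbors and a set $Q_v\subseteq V$ of at most $q$ neighbors. The number of four-cycles meeting all four layers is

$$\mathcal C=\sum_{i\in I,\ j\in J}|P_i\cap P_j|\,|Q_i\cap Q_j|.$$

Let $e_C(a,b)$ be the exponent of computing $\mathcal C$ exactly when $p\le n^a$ and $q\le n^b$.

### 3.2 The Average Distance Correlation

Our first result is unconditional and covers every polynomial shape of the data.

**Theorem 1.** *For all $a,b>0$,*

$$e_A(a,b)=e_K(a,b)=e_C(a,b).$$

The reductions lose only polylogarithmic factors. Hardness and algorithms therefore both transfer from graphs to the statistic.

**Corollary 1.** *If Conjecture 1 holds, then $e_A(a,b)=e_K(a,b)=1+a+b$ for all $a,b\in(0,1/2]$.*

In this range the running time of [1] is thus conditionally optimal up to a factor $n^{o(1)}$. The lower bound also applies to the full $p\times q$ matrix of distance correlations or of Kendall's tau, since the matrix determines its average.

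Some restriction on the dimensions is necessary, as the splitting method of [8, 9] shows.

**Corollary 2.** *For all $a,b>0$,*

$$e_A(a,b)\le\max\Big\{\omega,\ \max(a,b)+\frac{\omega+1}2\Big\}.$$

*This is less than $1+a+b$ when $\min(a,b)>(\omega-1)/2$. Hence, if $\omega=2$ and Conjecture 1 holds, then $e_A(a,a)=1+2a$ if and only if $a\le1/2$.*

### 3.3 The Maximum Distance Correlation

The proof of Theorem 1 cancels unwanted terms by adding and subtracting sixteen averages. This is not possible for a maximum, where the cancellation must happen inside one data set and for all $pq$ pairs at once.

**Theorem 2.** *Suppose that $\omega=2$ and that $e_M(a,b)<1+a+b$ for some $a,b\in(0,1/2]$. Then Conjecture 1 is false.*

The construction encodes a vertex by a coarse position on the line and a fine oscillation given by a Walsh function. The oscillations detect four-cycles. The coarse positions contribute a much larger term, which we compute by matrix multiplication and cancel with a few additional rows. The assumption $\omega=2$ is used only to make the matrix products cheap enough.

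### 3.4 Chi-square-based Tests

A test needs far fewer digits than Definition 1 demands. At that accuracy, all marginal statistics can be computed together.

**Theorem 3.** *Let $n^{-O(1)}\le\eta\le1/2$. For every data set, one can compute in time $\eta^{-2}\,npq\,d^{\omega-3}n^{o(1)}$ numbers $\tilde Z_{st}$ such that, with probability at least $1-1/n$,*

$$|\tilde Z_{st}-Z_{st}|\le\eta\,(1+|Z_{st}|)\qquad\text{for all }s,t.$$

This does not follow from the sketches of [11–13] alone. They give small relative error for the biased statistic, which can exceed the unbiased one by a factor of order $n$ when two columns share one outlying row. Our proof isolates the scales at which this can occur and evaluates them exactly.

**Theorem 4.** *Uniformly over data sets, with additive error $o(1)$ and probability $1-o(1)$:*

- *$\mathrm{pval}_M$ can be computed in time $npq\,d^{-(3-\omega)}n^{o(1)}$;*
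- *$\mathrm{pval}_A$ can be computed in time $npq\,d^{-(3-\omega)/2}n^{o(1)}$.*

Both are polynomial improvements whenever $p$ and $q$ are positive powers of $n$. Table 1 shows two cases.

**Table 1.** Exponent of $n$ in the running time.

| Task | $p=q=\sqrt n$ | $p=q=n$ |
|---|---|---|
| Any task below, by the method of [1] | $2$ | $3$ |
| Value of $\mathtt{ADcor}_n$ | $2$, optimal under Conjecture 1 | $\le2.686$ |
| Value of $\mathtt{MDcor}_n$ | $2$, optimal under Conjecture 1 and $\omega=2$ | $\le3$ |
| $\mathrm{pval}_A$ within $o(1)$ | $\le1.843$ | $\le2.686$ |
| $\mathrm{pval}_M$ within $o(1)$ | $\le1.686$ | $\le2.372$ |

## 4 Worked Example

The mechanism of Theorem 1 is visible in four rows. Start from $x=y=(0,2,1,3)$. In each column we may swap the first two entries, and we may swap the last two. These four choices give sixteen data sets with identical marginals.

By (1), an even number of swaps gives $\Gamma=8/3$ and $\mathtt{Dcor}_4=1$. An odd number gives $\Gamma=-4/3$ and $\mathtt{Dcor}_4=-1/2$. The alternating sum of $\Gamma$ over the sixteen data sets is therefore $32$, and it becomes $0$ if any one swap is disabled.

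In the reduction, each swap is enabled by an edge of the graph. The alternating sum then counts the cycles in which all four edges are present.

## 5 Conclusion

We have shown that the average distance correlation is exactly as hard to compute as a count of four-cycles. For $p,q\le\sqrt n$ this makes the pair-by-pair algorithm conditionally optimal, and the same holds for the maximum if $\omega=2$. The two chi-square tests can nevertheless be run polynomially faster on arbitrary data.

The lower bounds are conditional and concern worst-case data, and the algorithms are asymptotic and have not been implemented. We do not know whether the assumption $\omega=2$ can be removed from Theorem 2. The value of the common exponent in Theorem 1 is also open in general when $\max(a,b)>1/2$.

---

# APPENDIX

## A1 Technical Prerequisite

We need three lemmas. The first collects properties of U-centering.

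To *clip* a column is to replace its largest entry by the second largest, and its smallest by the second smallest. The *level sets* of $x$ are $A_\xi=\{i:x_i>\xi\}$ for $\xi>0$ and $A_\xi=\{i:x_i<\xi\}$ for $\xi<0$. Those of $y$ are written $B_\zeta$. Since $D^x=\int D^{1_{A_\xi}}d\xi$, we have

$$\Gamma(x,y)=\iint\Gamma(1_{A_\xi},1_{B_\zeta})\,d\xi\,d\zeta.\tag{2}$$

**Lemma A1.**

*(i) $\|C^x-C^{x'}\|_F\le2n\|x-x'\|_\infty$. For integer $x$, either $\nu(x)=0$ or $\nu(x)\ge1/n$.*

*(ii) Let $A,B\subseteq[n]$ have sizes $k,l\le n/2$. Put $H=|A\cap B|$ and $\mu=(k-1)_+(l-1)_+/(n-2)$. Then $\mu\le kl/n$ and*

$$\tfrac14\Gamma(1_A,1_B)=(H-\mu)^2-H+\mu\Big(\frac{kl}{n-1}-\mu\Big).\tag{3}$$

*(iii) Clipping does not change $C^x$. If $x$ is clipped and $0$ is a median of $x$, then $|\xi|\,|A_\xi|\le\sqrt2\,\nu(x)$ for all $\xi\ne0$. In particular, $\nu(x)>0$ unless the clipped column is constant.*

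*Proof.* (i) The first claim holds because U-centering is an orthogonal projection. The second holds because $(n-1)(n-2)\Gamma(x,x)$ is an integer by (1).

(ii) We may assume $k,l\ge1$. The bound on $\mu$ is equivalent to $2kl\le n(k+l-1)$, which follows from $2l\le n$. Off the diagonal, $D^{1_A}$ is an additive matrix minus twice the indicator of $A\times A$. Applying (1) to the two indicators gives

$$\tfrac14\Gamma(1_A,1_B)=H(H-1)-2H\mu+\frac{\mu kl}{n-1},$$

which is (3).

(iii) Clipping changes $D^x$ by an additive matrix. After clipping and centering at a median, each nonempty level set has between $2$ and $n/2$ elements. Any two level sets are disjoint or nested. For disjoint sets, (3) is nonnegative. For $A\subseteq B$ with $k\ge2$, it simplifies to

$$\Gamma(1_A,1_B)=4k(k-1)\frac{(n-l)(n-l-1)}{(n-1)(n-2)}\ge\frac{k^2}2.$$

Take $y=x$ in (2) and restrict both variables to the interval between $0$ and $\xi$. This gives $\nu(x)^2\ge\xi^2|A_\xi|^2/2$. ∎

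The second lemma prepares a graph. Suppose its maximum degree is at most $r$, and put $p=4r$. Color the vertices independently and uniformly with $2p$ colors, of which $p$ are called X-colors and $p$ are called Y-colors.

If $v$ has exactly one neighbor of a given color, that neighbor is the *label* of $v$ in that color. Otherwise $v$ has no label in that color. For an X-color $s$ and a Y-color $t$, let $T_{st}$ count the unordered pairs $v\ne w$ that have a common label in color $s$ and a common label in color $t$.

**Lemma A2.** *Fix $0<\delta<1/10$. In $O(N^{2-2\delta})$ time, four-cycle detection on $N$ vertices reduces to the case of maximum degree at most $r=\lceil N^{1/2+\delta}\rceil$. In that case:*

- *if there is no four-cycle, then all $T_{st}$ vanish;*
- *if there is one, then some $T_{st}$ is positive with probability at least $1/8$;*
- *every color class has at most $N/p$ vertices with probability $1-o(1)$.*

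*Proof.* If $\sum_v\binom{\deg v}2>\binom N2$, then two vertices have two common neighbors and there is a four-cycle. This condition can be checked after reading $O(N^{3/2})$ edges. If it fails, only $O(N^{1-2\delta})$ vertices have degree above $r$.

For each such vertex, follow the paths of length two from it, and stop if an endpoint repeats. This decides in $O(N)$ time whether the vertex lies on a four-cycle. If none does, delete their edges.

A pair counted by $T_{st}$ forms a four-cycle with its two labels. Conversely, let $v,u,w,u'$ be a four-cycle. With probability $1/4$, $u$ gets an X-color and $u'$ gets a Y-color. The at most $2r$ other neighbors of $v$ and $w$ then avoid both colors with probability at least $1-2r/p=1/2$. The last claim is the Chernoff bound. ∎

The third lemma lets us subtract a prescribed matrix before taking the maximum.

**Lemma A3.** *Consider integer data of polynomial size with $n_0$ rows. Suppose the columns of $\mathbf X$ are rearrangements of one another, and likewise those of $\mathbf Y$. Let integers $0\le G_{st}\le S(x^s,y^t)$ be given. Then*

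$$\max_{s,t}\{S(x^s,y^t)-G_{st}\}$$

*can be found within $9$ from one evaluation of $\mathtt{MDcor}_n$, with $n=n_0+O(q\log n_0)$ and the same $p,q$. The other work is two $p\times n_0\times q$ matrix products and time nearly linear in $n(p+q)$.*

*Proof.* Shift the data into $[-W,0]$. Append $n_1=4qL$ rows, indexed by $(t,\ell,j)$ with $t\in[q]$, $0\le\ell<L$ and $j\in[4]$. Put $n=n_0+n_1$, and choose $L=O(\log n_0)$ with $2^L>2n^3W^2$. Integers $z_{st}\in[0,2^L)$ will be chosen below.

In column $x^s$, give the four rows $(t,\ell,\cdot)$ the value $\pi_\ell=(\ell+1)2^L$ plus

$$(-2^\ell,2^\ell,0,0)\ \text{ if bit }\ell\text{ of }z_{st}\text{ is }1,\qquad(0,0,-2^\ell,2^\ell)\ \text{ otherwise.}$$

In column $y^t$, give the $2L$ rows of $O_t=\{(t,\ell,j):0\le\ell<L,\ j\le2\}$ the value $1$, and all other new rows the value $0$.

Call the extended columns $\tilde x^s$ and $\tilde y^t$. Their multisets of values do not depend on $s$, $t$ or $z$. Hence all pairs have the same denominator, which is positive by Lemma A1(iii). Below, "const" means independent of $s$, $t$ and $z$.

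Let $\bar y^t$ be $y^t$ extended by zeros. Off the diagonal, $D^{\tilde y^t}-D^{\bar y^t}$ is an additive matrix minus twice the indicator of $O_t\times O_t$. Thus

$$\Gamma(\tilde x^s,\tilde y^t)=\Gamma(\tilde x^s,\bar y^t)-2\sum_{i,j\in O_t}C^{\tilde x^s}_{ij}.$$

Every new value is at least every old value. So (1) gives $\Gamma(\tilde x^s,\bar y^t)=\text{const}+S(x^s,y^t)+E_{st}$, where

$$E_{st}=2n_1\sum_{j\le n_0}x^s_jy^t_j-\frac2{n-2}\sum_{j\le n_0}\big(D^{x^s}_{j\cdot}-n_1x^s_j\big)\big(D^{y^t}_{j\cdot}-n_1y^t_j\big).$$

Two matrix products give all $E_{st}$, and $|E_{st}|\le6n^2W^2$.

For the remaining term,

$$\sum_{i,j\in O_t}C^{\tilde x^s}_{ij}=\sum_{i,j\in O_t}D^{\tilde x^s}_{ij}-\frac{2(2L-1)}{n-2}\sum_{i\in O_t}D^{\tilde x^s}_{i\cdot}+\text{const}.$$

This depends only on the values in $O_t$, and hence only on $z_{st}$. Turning on bit $\ell$ replaces two of these values, both equal to $\pi_\ell$, by $\pi_\ell\pm2^\ell$. Their combined distance to any point outside $(\pi_\ell-2^\ell,\pi_\ell+2^\ell)$ is unchanged. Exactly $2q$ entries of the column lie inside this interval, all at $\pi_\ell$.

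The first sum therefore grows by $4\cdot2^\ell$, and the second by $4q\cdot2^\ell$. Hence

$$\Gamma(\tilde x^s,\tilde y^t)=\text{const}+S(x^s,y^t)+E_{st}-8\kappa z_{st},\qquad\kappa=1-\frac{2q(2L-1)}{n-2}=\frac{n_0+2q-2}{n-2}.$$

Note that $1/n\le\kappa\le1$. Choose

$$z_{st}=\Big\lfloor\frac{G_{st}+E_{st}-\min_{s',t'}(G_{s't'}+E_{s't'})}{8\kappa}\Big\rfloor\le\frac{13n^3W^2}{8}<2^L.$$

Then $\Gamma(\tilde x^s,\tilde y^t)=c_0+S(x^s,y^t)-G_{st}+\rho_{st}$, with known remainders $\rho_{st}\in[0,8)$ and a number $c_0$ common to all pairs. We find $c_0$ and the common denominator by evaluating one pair directly. A sufficiently accurate value of $\mathtt{MDcor}_n$ gives $\max_{s,t}\Gamma(\tilde x^s,\tilde y^t)$ within $1$, which proves the lemma. ∎

## A2 Theorem Proofs

### Proof of Theorem 1

*From the statistics to four-cycles.* Sorting a column gives $\nu(x)$ and all $D^x_{i\cdot}$ in $O(n\log n)$ time. Columns with $\nu=0$ contribute nothing and are dropped.

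Replace every other column $x$ by an integer column $\hat x$ within $1$ of $hx/\nu(x)$, where $h$ is a large power of $n$, and shift it to be nonnegative. By Lemma A1(i), the entries have $L=O(\log n)$ bits and

$$\mathtt{Dcor}_n(x^s,y^t)=h^{-2}\,\Gamma(\hat x^s,\hat y^t)+O(n/h).$$

When the last two terms of (1) are summed over $s$ and $t$, the two sums factor, so they take nearly linear time. It remains to compute $\sum_{s,t}S(\hat x^s,\hat y^t)$.

Let $\beta_\ell(z)$ be bit $\ell$ of $z$, and let $\phi_\ell(z)=\lfloor z/2^{\ell+1}\rfloor$. Comparing two integers at their highest differing bit gives

$$\operatorname{sgn}(z-z')=\sum_{\ell<L}1\{\phi_\ell(z)=\phi_\ell(z')\}\,\{\beta_\ell(z)-\beta_\ell(z')\}.$$

Multiply this by $z-z'=\sum_k2^k\{\beta_k(z)-\beta_k(z')\}$ and expand. Both $\operatorname{sgn}(z-z')$ and $|z-z'|$ are then integer combinations of $O(L^2)$ indicators

$$1\{z\in F,\ z'\in F',\ \phi(z)=\phi(z')\},$$

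where $\phi$ is some $\phi_\ell$, and $F,F'$ each prescribe at most two bits.

Fix one such indicator, and let $I,J$ be copies of $[n]$. For $i\in I$ and $j\in J$, put

$$P_i=\{(s,\phi(\hat x^s_i)):\hat x_i^s\in F\},\qquad P_j=\{(s,\phi(\hat x^s_j)):\hat x_j^s\in F'\}.$$

The indicator at $(\hat x^s_i,\hat x^s_j)$, summed over $s$, equals $|P_i\cap P_j|$. Do the same for $\mathbf Y$. The required sum is then a combination of $O(L^4)$ four-cycle counts, and so is the average Kendall's tau. Hence $e_A,e_K\le e_C$.

*From four-cycles to the statistics.* Color $U$ uniformly at random with $p$ colors, and $V$ with $q$ colors. A given neighborhood has at least $\lambda$ vertices of a given color with probability at most $1/\lambda!$.

So, with high probability, every neighborhood splits into $\lambda=O(\log n)$ pieces with no repeated color. Choose one piece number for each of the four families $(P_i),(P_j),(Q_i),(Q_j)$. This writes $\mathcal C$ as a sum of $\lambda^4$ counts, so we may assume that no neighborhood repeats a color.

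Number the nonisolated vertices of $U\cup V$ from $1$ to at most $2n(p+q)$. Let $\mathcal C_{st}$ count the cycles whose vertices in $U$ and $V$ have colors $s$ and $t$.

For $\theta\in\{0,1\}^4$, we build a data set with rows $(v,k)$, where $v\in I\cup J$ and $k\in\{0,1\}$. If $P_v$ contains a vertex $u$ of color $s$, set

$$x^s_{(v,k)}=\begin{cases}4u+2(k\oplus\theta_1),&v\in I,\\4u+1+2(k\oplus\theta_2),&v\in J,\end{cases}$$

where $\oplus$ is addition modulo 2. Otherwise set $x^s_{(v,k)}=0$. Define $y^t$ in the same way from $Q_v$, $\theta_3$ and $\theta_4$. Finally, add two rows whose entries all equal a large integer $h$.

The multiset of values in a column does not depend on $\theta$, so neither does $\nu$. Write $\Delta f=\sum_\theta(-1)^{\theta_1+\dots+\theta_4}f(\theta)$. This operator annihilates every term that does not involve all four $\theta$'s.

A row sum of a distance matrix depends only on the entry in that row and on the multiset. Hence $\Delta$ annihilates the last two terms of (1). In $S$, only pairs of rows $(i,k),(j,k')$ with $i\in I$ and $j\in J$ survive. For such a pair,

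$$\sum_{\theta_1,\theta_2}(-1)^{\theta_1+\theta_2}\big|x^s_{(i,k)}-x^s_{(j,k')}\big|=-2(-1)^{k+k'}\,1\{P_i\cap P_j\text{ contains color }s\}.\tag{4}$$

Indeed, a common neighbor gives $|0-1|-|2-1|-|0-3|+|2-3|=-2$ when $k=k'=0$. With different neighbors the difference has constant sign, so the sum vanishes. It also vanishes if a neighbor is missing.

Multiply (4) by its analogue for $y^t$, and sum over $k$, $k'$, $i$, $j$ and the two orders of each pair. This gives

$$\Delta\Gamma(x^s,y^t)=32\,\mathcal C_{st},\qquad\Delta\mathtt{ADcor}=\frac{32}{pq}\sum_{s,t}\frac{\mathcal C_{st}}{\nu(x^s)\nu(y^t)}.$$

Let $w$ be the indicator of the two added rows. By Lemma A1, $\nu(w)\ge1$, and every column has $\nu=h\nu(w)+O(n^2(p+q))$. Also $\mathcal C\le n^2pq$. So if $h$ is a large enough power of $n$, then

$$\Big|\frac{pq\,h^2\nu(w)^2}{32}\,\Delta\mathtt{ADcor}-\mathcal C\Big|\le\frac14.$$

Sixteen sufficiently accurate evaluations on $4n+2$ rows therefore determine $\mathcal C$, and $e_C\le e_A$.

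Identity (4) also holds with the sign in place of the absolute value, because $-1-1+1-1=-2$. Kendall's tau has a fixed denominator, so the same data sets give $e_C\le e_K$. ∎

### Proof of Corollary 1

Suppose $e_A(a,b)<1+a+b$ with $a,b\le1/2$. Cutting the columns into blocks gives

$$e_A(\tfrac12,\tfrac12)\le e_A(a,b)+1-a-b<2.$$

By Theorem 1, $\mathcal C$ can then be computed in time $O(n^e)$ for $p,q\le\sqrt n$, with some $e<2$.

Apply Lemma A2. Let $I$ and $J$ be copies of the vertex set, padded to size $n=p^2$. Let $P_v$ and $Q_v$ consist of the labels of $v$ in the X-colors and the Y-colors. Then

$$\mathcal C=\sum_v|P_v||Q_v|+2\sum_{s,t}T_{st},$$

where $v$ runs over the vertices of the original graph. So $\sum T_{st}$ is found in time $O(N^{(1+2\delta)e})$. Taking $\delta$ small and repeating a constant number of times contradicts Conjecture 1. ∎

### Proof of Corollary 2

By Theorem 1, it suffices to compute the matrices $(|P_i\cap P_j|)$ and $(|Q_i\cap Q_j|)$. Put $g=n^{(\omega-1)/2}$.

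For vertices of $U$ with degree at most $g$, list all pairs of neighbors in total time $O(npg)$. At most $2np/g$ vertices of $U$ remain, and $O(1+p/g)$ products of $n\times n$ matrices handle them. The total time is $(n^\omega+pn^{(\omega+1)/2})n^{o(1)}$. The same argument applies to $V$, and the last assertion follows from Corollary 1. ∎

### Proof of Theorem 2

Cutting the columns into blocks gives $e_M(\frac12,\frac12)<e$ for some $e<2$. Apply Lemma A2 with $\delta$ so small that $(1+4\delta)e<2$, and assume that every color class has at most $N/p$ vertices. We must decide whether some $T_{st}$ is positive.

*Coarse positions.* Let $R$ be the power of two in $[N^{2\delta},2N^{2\delta})$. Put $K=\lceil2N/(pR)\rceil$ and $m=KpR$, so that $2N\le m\le3N$ for large $N$.

Split each color class into $K$ numbered groups of at most $R/2$ vertices. Then add vertices without labels until there are $m$ in all.

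For each color, give every vertex $v$ a position $u_v\in[K]$. If $v$ has a label in that color, $u_v$ is the group number of the label. This uses each position at most $rR/2\le pR$ times. Place the remaining vertices so that each position is used exactly $pR$ times.

*Oscillations.* Consider the Walsh functions $\chi(k)=(-1)^{\sum_{\ell\in F}\beta_\ell(k)}$ on $\{0,\dots,R-1\}$, where $F$ is a set of at least two bit positions. There are at least $R/2$ of them, and they are mutually orthogonal. Since $k$ is a linear function of its bits,

$$\sum_k\chi(k)=\sum_kk\,\chi(k)=0.\tag{5}$$

Give distinct functions to the members of each group. For each color, let $\chi_v$ be the function of the label of $v$, or any of these functions if there is no label.

*The data.* The rows are $(v,\sigma,\tau,k,k')$, with $\sigma,\tau\in\{\pm1\}$ and $0\le k,k'<R$. There are $n_0=4mR^2$ of them.

Let $u_v,\chi_v$ refer to the X-color $s$, and $u'_v,\chi'_v$ to the Y-color $t$. Put $f_v=\sigma$ if $v$ has a label in color $s$, and $f_v=\tau$ otherwise. Put $g_v=\sigma$ if $v$ has a label in color $t$, and $g_v=\sigma\tau$ otherwise. The entries of this row are

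$$x^s=2Ru_v+2k+f_v\chi_v(k),\qquad y^t=2Ru'_v+2k'+g_v\chi'_v(k').$$

The signs $f_v$ and $g_v$ are balanced, and all positions are used equally often. So all columns have the same multiset of values.

*Evaluating $S$.* Fix $(v,\sigma,\tau)$ and $(w,\tilde\sigma,\tilde\tau)$, and write $x(k)$ and $\tilde x(\tilde k)$ for their entries in column $s$. We claim that

$$\sum_{k,\tilde k}|x(k)-\tilde x(\tilde k)|=\psi(u_v-u_w)-R\,f_vf_w\,1\{u_v=u_w,\ \chi_v=\chi_w\},\tag{6}$$

where $\psi(j)=2R^3|j|$ for $j\ne0$ and $\psi(0)=R+2\sum_{k,\tilde k}|k-\tilde k|$.

If $u_v>u_w$, all differences are nonnegative and (5) gives the claim. The case $u_v<u_w$ is symmetric.

Suppose $u_v=u_w$. For $k\ne\tilde k$, the absolute difference equals $\operatorname{sgn}(k-\tilde k)\{x(k)-\tilde x(\tilde k)\}$. Since $\sum_{\tilde k}\operatorname{sgn}(k-\tilde k)=2k-R+1$, the oscillations cancel from these terms by (5). The terms with $k=\tilde k$ sum to $\sum_k\{1-f_vf_w\chi_v(k)\chi_w(k)\}$, and orthogonality gives (6).

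Multiply (6) by its analogue for $y^t$, and sum over all signs and all $v,w$. We have $\sum_{\sigma,\tau}f_v=\sum_{\sigma,\tau}g_v=0$. Also $\sum_{\sigma,\tau}f_vg_v$ is $4$ if $v$ has labels in both colors, and $0$ otherwise. Let $m_{st}$ be the number of vertices with both labels. Then

$$S(x^s,y^t)=G_{st}+32R^2\,T_{st},\qquad G_{st}=16\sum_{v,w}\psi(u_v-u_w)\psi(u'_v-u'_w)+16R^2m_{st}.$$

Given $G$, Lemma A3 therefore decides whether some $T_{st}$ is positive.

*Running time.* The $K\times K$ contingency tables of $(u_v,u'_v)$, for all $(s,t)$, are the blocks of one $pK\times m\times pK$ matrix product. Since $pK=m/R$ and $\omega=2$, this product takes time $R(m/R)^{2+o(1)}=N^{2-2\delta+o(1)}$.

Prefix sums multiply a vector by the matrix $(\psi(i-j))_{i,j\le K}$ in $O(K)$ time. So the sum in $G_{st}$ takes $O(K^2)$ time per table, or $O(N^{2-4\delta})$ in total.

Writing the data, computing the $m_{st}$, and the other work in Lemma A3 take time $N^{3/2+5\delta+o(1)}$. The final data set has $n=\Theta(N^{1+4\delta})\ge p^2$ rows, so its maximum distance correlation takes time $O(N^{(1+4\delta)e})$.

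All these exponents are below $2$. Repeating a constant number of times contradicts Conjecture 1. ∎

### Proof of Theorem 3

Columns with $\nu=0$ give $Z_{st}=0$. Clip every other column, center it at a median, and rescale it by a power of two so that $n\le\nu\le2n$. This does not change any $Z_{st}$.

By Lemma A1(iii), $|A_\xi|\le\min(n/2,\,3n/|\xi|)$, and $A_\xi$ is empty for $|\xi|>2n$. Hence $\|x\|_1=\int|A_\xi|\,d\xi=O(n\log n)$.

Fix a pair $(x,y)$. Regard $k,l,H,\mu$ from Lemma A1(ii) as functions of $(\xi,\zeta)$, and put

$$Q=(H-\mu)^2,\qquad\lambda=\iint\frac{kl}n=\frac{\|x\|_1\|y\|_1}n=O(n\log^2n).$$

Cover the relevant part of each axis by the $O(\log n)$ intervals $\pm(0,1],\pm(1,2],\pm(2,4],\dots$. Call a product $\mathcal I\times\mathcal J$ of two such intervals *active* if $\bigcup_{\xi\in\mathcal I}A_\xi$ and $\bigcup_{\zeta\in\mathcal J}B_\zeta$ share at least two rows. For each rectangle, one matrix product determines the pairs $(s,t)$ for which it is active.

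*The exact part.* Every term of (3) other than $Q$ has the form $f(k)g(l)$ or $Hf(k)g(l)$. Its integral over a rectangle is an inner product of a vector determined by $x$ with a vector determined by $y$. For example,

$$\iint_{\mathcal I\times\mathcal J}Hf(k)g(l)=\Big\langle\int_{\mathcal I}f(k)1_{A_\xi}\,d\xi,\ \int_{\mathcal J}g(l)1_{B_\zeta}\,d\zeta\Big\rangle.$$

The level sets are nested on each interval, so these vectors take $O(n)$ time after sorting. On an inactive rectangle $H^2=H$, and then $Q$ is also a sum of such terms.

Thus $O(\log^2n)$ matrix products evaluate (2) for all pairs, except for the integrals of $Q$ over active rectangles.

*The remaining part is small.* We claim that

$$\iint_{\text{active}}Q\le2|\Gamma(x,y)|+O(n\log^2n).\tag{7}$$

Put $\Psi=Q-H+8\mu$. If $H\le1$, then $\Psi\ge0$ by inspection. If $H\ge2$, then either $H\le8\mu$ or $Q\ge(7H/8)^2\ge3H/2$. In both cases $H\le\frac23Q+8\mu$, and so $\Psi\ge Q/3$. Hence, everywhere,

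$$\Psi\ge0,\qquad Q\le\Psi+H,\qquad H\,1\{H\ge2\}\le2\Psi+8\mu.$$

The last term of (3) is nonnegative. Integrating gives

$$0\le\iint\Psi\le\tfrac14\Gamma(x,y)+8\lambda,\qquad H_2:=\iint H\,1\{H\ge2\}\le2\iint\Psi+8\lambda.\tag{8}$$

It remains to bound the area of the active region where $H=1$. The part with $|\xi|\le1$ or $|\zeta|\le1$ has area $O(n)$.

Shrink any other active rectangle toward the origin by the factor $1/2$. Level sets grow toward the origin, so $H\ge2$ throughout the image. The images are disjoint, and each has a quarter of the original area. These active rectangles therefore have total area at most $2H_2$.

So the left side of (7) is at most $\iint\Psi+3H_2+O(n)$, and (8) proves the claim. The first inequality in (8) also gives

$$Z_{st}\ge-O(\log^2n).\tag{9}$$

*Sketching.* Split $\mathcal I$ into pieces on which $A_\xi$ is constant, with lengths $g_j$ and level sets $A_j$. Split $\mathcal J$ likewise, with lengths $g'_j$ and level sets $B_j$. With independent random signs $\epsilon_j,\epsilon'_j$, form the vectors in $\mathbb R^{n+1}$

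$$u=\sum_j\epsilon_j\sqrt{g_j}\,\big(1_{A_j},\,(|A_j|-1)_+\big),\qquad v=\sum_j\epsilon'_j\sqrt{g'_j}\,\Big(1_{B_j},\,-\frac{(|B_j|-1)_+}{n-2}\Big).$$

Each takes $O(n)$ time, and

$$\langle u,v\rangle=\sum_{j,j'}\epsilon_j\epsilon'_{j'}\sqrt{g_jg'_{j'}}\,(H-\mu)(A_j,B_{j'}).$$

Therefore $\mathbb E\langle u,v\rangle^2=\iint_{\mathcal I\times\mathcal J}Q$. Applying Khintchine's inequality twice gives $\mathbb E\langle u,v\rangle^4\le9(\mathbb E\langle u,v\rangle^2)^2$.

One matrix product gives $\langle u,v\rangle$ for all pairs of columns. A median of means over $O(\eta_0^{-2}\log n)$ repetitions then estimates all these integrals within a factor $1\pm\eta_0$, with probability at least $1-1/n$.

By (7) and $n\le\nu\le2n$, the resulting error in $Z_{st}$ is $O(\eta_0\log^2n)(1+|Z_{st}|)$. Take $\eta_0$ to be a small multiple of $\eta/\log^2n$. All quantities are polynomially bounded, so rounding to $O(\log n)$ bits adds negligible error. In total we use $\eta^{-2}\log^{O(1)}n$ matrix products. ∎

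### Proof of Theorem 4

*The maximum.* Apply Theorem 3 with $\eta=\log^{-3}n$. Let $Z^*$ and $\tilde Z^*$ be the true and estimated maxima. The maps $z\mapsto z\pm\eta(1+|z|)$ are increasing, so $|\tilde Z^*-Z^*|\le\eta(1+|Z^*|)$.

Let $c$ be a large constant. If $Z^*>c\log n$, both p-values are $o(1)$. If $Z^*<-c\log n$, both equal $1$. Otherwise $\sqrt{(1+Z^*)_+}$ and $\sqrt{(1+\tilde Z^*)_+}$ are $O(\sqrt{\log n})$ and differ by $O(1/\log n)$.

Now $w\mapsto F_1(w^2)^{pq}$ is the distribution function of the largest of $pq$ independent absolute standard normal variables. Its density is at most the normal hazard rate, which is at most $1+w$. So the two p-values differ by $O(\log^{-1/2}n)$.

*The average.* Put $m=pq$ and $\Sigma=\sum_{s,t}Z_{st}$. Apply Theorem 3 with $\eta^2=\frac14d^{-(3-\omega)/2}$, and condition on its success. Put $w_{st}=1+|\tilde Z_{st}|$ and $W=\sum w_{st}$. Then

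$$|Z_{st}-\tilde Z_{st}|\le2\eta w_{st},\qquad W\le2\sum_{s,t}(1+|Z_{st}|)=O(|\Sigma|+m\log^2n),$$

where the last step uses (9).

Draw $T=\lceil\eta^2m\log^7n\rceil$ pairs independently with probabilities $w_{st}/W$, and evaluate $Z_{st}$ directly for each. The estimator

$$\hat\Sigma=\sum_{s,t}\tilde Z_{st}+\frac WT\sum_{\text{drawn }(s,t)}\frac{Z_{st}-\tilde Z_{st}}{w_{st}}$$

is unbiased for $\Sigma$. By Hoeffding's inequality, with probability $1-o(1)$,

$$|\hat\Sigma-\Sigma|=O\Big(\eta W\sqrt{\frac{\log n}T}\Big)=O\Big(\frac{|\Sigma|}{\sqrt m\,\log^3n}+\frac{\sqrt m}{\log n}\Big).$$

If $|\Sigma|\le m\log^2n$, the error is $o(\sqrt m)$. The $\chi^2_m$ law gives any interval of that length probability $o(1)$, uniformly in $m$.

If $|\Sigma|>m\log^2n$, then $\hat\Sigma/\Sigma\to1$. In that case both p-values are $o(1)$, or both equal $1$.

The running time is

$$\big(\eta^{-2}\,npq\,d^{\omega-3}+Tn\big)\,n^{o(1)}=npq\,d^{-(3-\omega)/2}\,n^{o(1)}.\qquad∎$$
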